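# Sample-Specific Debiasing Is Minimax Optimal for Retrieval, but Not at the True Class Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-specific debiasing corrects the contrastive loss for false negatives by an amount $\eta$ computed from a language model's score for the text. Its existing analysis recommends setting $\eta$ to the class probability $\rho$ and using many positive samples. We determine what the method guarantees for retrieval, in the worst case over model families that contain a perfect class encoder. A query succeeds if its paired image is retrieved in a list less than $\kappa$ times as large as its class. With many negatives and a low temperature, the guaranteed recall tends to exactly
$$\mathbb P(\rho<\eta<\kappa\rho)+\tfrac34\,\mathbb P(\eta=\rho).$$
For every joint distribution of scores and classes, the best choice of $\eta$ is minimax optimal among all learners that select a model from the family. Extra positives never raise this guarantee. When $\eta$ is inexact and sometimes too small, $M$ positives reduce it to order $1/M$.

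## 1. Introduction

In this paper, we ask how much a language model's score is worth to image-text contrastive learning, and whether any method can use it better than debiasing does. We compute its worth exactly for a worst-case retrieval criterion. Debiasing extracts all of it, provided that the correction deliberately overestimates the class probability.

Contrastive learning treats random images as negatives for a text, although some belong to the text's class. Chuang et al. (2020) subtract an estimate of their contribution, scaled by a constant class probability $\eta$. Wang et al. (2023) observe on chest radiographs that no constant serves both coarse and fine tasks. They propose $\eta(x)=a\,p_{\rm LM}(x)^k$, where $p_{\rm LM}$ is a language model score. Their bound on the distance to the ideal loss is smallest when $\eta$ is the true class probability and the number $M$ of positives is large.

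That bound does not describe the method as it is run. The experiments use $M=1$ and reuse the paired image. The constants grow exponentially with the inverse temperature, and the downstream guarantee covers classification only. Wang et al. list retrieval and general similarity functions among the gaps in their theory.

One line of related work studies unrestricted models. Awasthi et al. (2022) and Nguyen et al. (2026) describe optimal encoders under latent class models. Li et al. (2026a,b) bound the excess ranking error by the excess contrastive risk over all measurable scores, and Whiteley (2026) relates that risk to an ideal softmax search. These results do not determine what a restricted family learns when it cannot approach the unrestricted optimum. Another line shows that contrastive training can then pass over a good representation (Saunshi et al., 2019; Ash et al., 2022), and that it can favor shortcut features (Robinson et al., 2021). We know of no exact worst-case guarantee for the debiased loss, and of no lower bound that measures the value of side information about class probabilities.

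We establish:

1. the exact guaranteed recall for every number of negatives, in the limit of zero temperature (Proposition 1);
2. its large-batch limit, which is $0$ below the true class probability, $3/4$ at it, and $1$ just above it (Theorem 2);
3. a matching impossibility result for all learners (Theorem 3);
4. the harm caused by extra positives (Theorem 4).

We build on two known ideas. Softmax losses dominate the logarithm of the rank (Bruch et al., 2019), and truncated losses can target top-$k$ error (Lapin et al., 2016). Our impossibility proof uses a quantile shift of the kind behind the coupling bounds of Makarov (1981) and Rüschendorf (1982), arranged in a cycle as in the voting paradox (Usiskin, 1964).

### Generalizable Insights about Machine Learning in the Context of Healthcare

Our analysis suggests that (i) the correction should be tuned as a retrieval budget, set somewhat above the prevalence of the finding, (ii) a language model only needs to predict prevalence within a constant factor, and (iii) having one image per report is no handicap for debiasing.

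## 2. Methods

This section defines the guarantee and states the results. Proofs are in Appendix A.

### 2.1 Notation and Problem Setup

Fix a finite set $\mathcal C$ of classes, a finite set $\mathcal Z$ of language model scores, and a distribution $\mu$ on $\mathcal C\times\mathcal Z$ whose marginals have full support. Its class marginal is $\rho$.

An *instance* is a distribution of text-image pairs $(x,y)$, together with class labels of texts and images and a score $z_x$ for each text. We require $c_x=c_y$ and $(c_x,z_x)\sim\mu$. Scores are observed and labels are not. Write $\rho_x=\rho(c_x)$, let $\mathcal D$ be the image marginal, and let $\mathcal D_c$ be $\mathcal D$ conditioned on class $c$.

An instance is *class-conditional* if $y\mid x\sim\mathcal D_{c_x}$, as Wang et al. assume. In a general instance, a text and its image may also share details finer than their class.

An encoder $f$ maps texts and images to a sphere of radius $\gamma$, of any finite dimension. We identify it with its similarity $s(x,y)=\langle f(x),f(y)\rangle$. A *class encoder* $s^\star$ equals $\gamma^2$ on pairs from the same class and is at most $0$ on other pairs. Orthogonal class vectors and regular simplices are examples.

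The *rank* of the paired image is the mass of the smallest list, obtained by thresholding the similarity, that contains it:
$$r_s(x,y)=\mathcal D\{u:s(x,u)\ge s(x,y)\}.$$
Fix $\kappa$ with $1<\kappa\le 1/\max_c\rho(c)$, and define the *recall*
$$\mathrm{Rec}(s)=\mathbb P\big(r_s(x,y)<\kappa\rho_x\big).$$
This is Recall@$K$ with a cutoff proportional to the size of the query's class. We call the complementary event a *miss*. A class encoder has recall $1$.

### 2.2 Debiased Contrastive Learning

Let $\eta:\mathcal Z\to[0,1)$, $\eta_x=\eta(z_x)$, and $\bar\eta=\max\eta$. Given independent negatives $u_1,\dots,u_N\sim\mathcal D$ and positives $v_1,\dots,v_M$, the debiased loss is
$$\ell=\log\Big(1+Ne^{-s(x,y)}\max\{g,e^{-\gamma^2}\}\Big),$$
$$g=\frac1{1-\eta_x}\Big(\frac1N\sum_{n}e^{s(x,u_n)}-\frac{\eta_x}{M}\sum_{m}e^{s(x,v_m)}\Big).$$
We write $\mathcal L(s)=\mathbb E\ell$ for the implemented version, in which $M=1$ and $v_1=y$. We write $\mathcal L_M(s)$ for the analyzed version, in which the $v_m$ are fresh draws from $\mathcal D_{c_x}$. Setting $\eta=0$ gives the ordinary contrastive loss.

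Fix any tolerance $\varepsilon>0$. The *guaranteed recall* is
$$G(\eta)=\inf\{\mathrm{Rec}(s):\ \mathcal L(s)\le\mathcal L(s^\star)+\varepsilon\},$$
where the infimum is over instances, class encoders $s^\star$, and encoders $s$. Equivalently, $G(\eta)$ is the worst recall of an $\varepsilon$-minimizer over all families $\mathcal F$ that contain a class encoder. One direction is immediate, and the other follows from taking $\mathcal F=\{s,s^\star\}$.

The tolerance absorbs sampling error. The loss lies between $0$ and $\Lambda=\log(1+Ne^{2\gamma^2}/(1-\bar\eta))$. By Hoeffding's inequality, the empirical minimizer over $2\Lambda^2\varepsilon^{-2}\log(2|\mathcal F|/\delta)$ independent tuples is an $\varepsilon$-minimizer with probability at least $1-\delta$.

The guarantee is governed by the function
$$F_\eta(p)=\mathbb E\log\Big(1+\frac{(B-N\eta)_+}{1-\eta}\Big),\qquad B\sim\mathrm{Bin}(N,p).$$

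**Proposition 1.** For $b\ge0$, let $\Psi(b)$ be the maximum of $\mathbb E\,q(c_x,z_x)$ over functions $q$ with values in $[0,1]$ that satisfy
$$\mathbb E\big[q(c_x,z_x)F_{\eta_x}(\kappa\rho_x)\big]\le\mathbb E F_{\eta_x}(\rho_x)+b .$$
Let $\zeta=Ne^{-\gamma^2}/(1-\bar\eta)$. For every $N$,
$$G(\eta)\ge1-\Psi(\varepsilon+\zeta),\qquad \lim_{\gamma\to\infty}G(\eta)=1-\Psi(\varepsilon).$$

This lower bound on recall, like those below, holds for arbitrary real-valued similarity functions $s$. The matching examples use dot products.

### 2.3 Sample-Specific Correction as a Retrieval Budget

By the *large-batch limit* we mean $N\to\infty$ with $\gamma^2\ge\log N$, holding $\mu$, $\kappa$, $\varepsilon$ and $M$ fixed. For comparison, the radiograph experiments of Wang et al. start from $\gamma^2=14$ with batches of 64. Define
$$W(\eta)=\mathbb P(\rho_x<\eta_x<\kappa\rho_x)+\tfrac34\,\mathbb P(\eta_x=\rho_x).$$

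**Theorem 2.** Suppose $\eta_x\ne\kappa\rho_x$ almost surely. Then $G(\eta)\to W(\eta)$ in the large-batch limit. If $\eta>0$, the limit is unchanged when only class-conditional instances are allowed.

If instead the score determines $\rho_x$ and $\eta_x=\rho_x+t\sqrt{\rho_x(1-\rho_x)/N}$ for a fixed $t\in\mathbb R$, then
$$G(\eta)\to1-\tfrac12\Phi(-t),$$
where $\Phi$ is the standard normal distribution function.

The constant $3/4$ comes from fluctuations in the number of false negatives. At $\eta_x=\rho_x$, that number exceeds the correction in half of the batches, by order $\sqrt N$. A class encoder therefore pays about $\frac12\log\sqrt N=\frac14\log N$. Abandoning a query costs about $\log N$. A competing encoder can shorten its lists slightly to avoid the first cost, then spend the savings on abandoning a quarter of the queries.

### 2.4 The Value of a Language Model

Define
$$v(z)=\max_{t>0}\ \mathbb P(\rho_x<t<\kappa\rho_x\mid z_x=z),\qquad V=\mathbb E\,v(z_x).$$
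Thus $v(z)$ is the largest conditional mass of $\log\rho_x$ in an open interval of length $\log\kappa$, which is its Lévy concentration function.

The maximizing values of $t$ form a nonempty open subset of $(0,1)$. Choose $\eta^\star(z)$ in this set, different from every $\rho(c)$ and $\kappa\rho(c)$.

A *learner* is any rule, possibly randomized, that returns a member of $\mathcal F$. It may know $\mu$, the scores, and the entire distribution of pairs. It does not see the labels.

**Theorem 3.** For every $\mu$:

(a) $G(\eta^\star)\to V$ in the large-batch limit.

(b) For every integer $m\ge2$ and every learner, there are an instance and a family of at most $m$ encoders, including a class encoder, such that with probability at least $1/m$ the learner's output has recall at most $V+1/m$.

Hence $V$ is the supremum of the recall that can be guaranteed with arbitrarily high confidence, and sample-specific debiasing attains it in the limit. No method of removing, reweighting, or resampling negatives has a better guarantee.

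### 2.5 Extra Positive Samples

Define $G_M(\eta)$ as $G(\eta)$, but with the loss $\mathcal L_M$ and with class-conditional instances only. This is the sampling model analyzed by Wang et al.

**Theorem 4.** Suppose $\eta>0$ and $\eta_x\ne\kappa\rho_x$ almost surely. For every $M$, in the large-batch limit,
$$\frac{W(\eta)}M\le\liminf G_M(\eta)\le\limsup G_M(\eta)\le W(\eta).$$
If also $\mathbb P(\eta_x=\rho_x)=0$ and $\mathbb P(\eta_x<\rho_x)>0$, then
$$\limsup G_M(\eta)\le\frac\lambda M,$$
where $\lambda$ depends only on $\mu$ and $\eta$.

Under the last hypotheses, the guarantee is $\Theta(1/M)$ whenever $W(\eta)>0$. With many positives, an encoder can make $g$ negative by recognizing just a few of them. With one positive, it must recognize that one.

## 3. Examples

**A small batch.** Take ten equally likely classes, $N=63$, $\kappa=2$, and a constant $\eta$. As $\gamma\to\infty$ and then $\varepsilon\to0$, Proposition 1 gives $G=1-F_\eta(0.1)/F_\eta(0.2)$. Evaluating the binomial sums gives the following rounded values.

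| Correction | $F_\eta(0.1)$ | $F_\eta(0.2)$ | Guaranteed recall |
|---|---|---|---|
| None, $\eta=0$ | 1.93 | 2.58 | 0.25 |
| True, $\eta=0.1$ | 0.49 | 1.96 | 0.75 |
| Inflated, $\eta=0.15$ | 0.08 | 1.34 | 0.94 |

**A long tail without a language model.** Let $\rho(c)=1/(cH_K)$ for $1\le c\le K$, where the harmonic number $H_K$ is at least $\kappa$. Let the score be constant. The classes in one window satisfy $c_0\le c<\kappa c_0$ for some integer $c_0\ge1$, so
$$V\le\frac{1+\log\kappa}{H_K}.$$
This tends to zero as $K$ grows. Without side information, every learner is therefore forced to choose between coarse and fine queries.

**A log-linear language model.** Suppose $\rho_x/(a_0z_x^k)$ always lies in $(\kappa^{-1/2},\kappa^{1/2})$. Then $\eta(z)=\sqrt\kappa\,a_0z^k$ has $W=1$, however long the tail.

Alternatively, suppose $\rho_x=\xi z_x^k$ with $\xi$ independent of $z_x$. Then the form $az^k$ proposed by Wang et al. is minimax optimal, with $a$ chosen to maximize $\mathbb P(\xi<a<\kappa\xi)$. In contrast, an estimate that falls below $\rho_x$ half of the time has $W\le1/2$, however small its errors.

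## 4. Discussion

With one positive, the debiased loss acts as a step penalty on rank, and $\eta_x$ locates the step. If the step lies below the class size, a perfect class encoder is penalized. If it lies above the allowed list size, misses go unpunished. A constant correction thus protects one band of class frequencies, which is consistent with the trade-off that Wang et al. report. A language model lets the band move with the query.

The correction also changes unrestricted optima. Minimizers of the ordinary loss collapse each class to a point (Awasthi et al., 2022). With true class probabilities, every collapsed encoder has $\mathcal L\ge(\frac14-o(1))\log N$ by Lemmas A.1 and A.2. When the $\mathcal D_c$ are nonatomic, Lemma A.3 with lists covering 90% of each class gives $\mathcal L\le\frac1{10}\log N+O(1)$. Collapsed encoders are therefore not optimal for large $N$.

### Limitations

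Our guarantees are worst-case statements about adversarial families. They do not predict which encoder a particular network will learn, and we report no training experiments. We assume disjoint classes, treat only the text-to-image loss, and count ties against the encoder. The large-batch results require $\gamma^2\ge\log N$, and convergence can be logarithmically slow. Proposition 1 is the appropriate statement for a given batch size.

Theorem 3(b), and the case $\eta=0$ of Theorem 2, use pairs that share more than their class. We do not claim that debiasing is necessary for class-conditional data. Theorem 3(b) concerns high-confidence guarantees for a single model, and does not limit ensembles or the expected recall of randomized learners to $V$. Finally, choosing $\eta^\star$ requires the joint law of score and class probability, which must be estimated or tuned in practice.

## 5. Conclusion

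For worst-case retrieval, the value of a language model is the probability that it locates the class probability within the allowed factor. Sample-specific debiasing with one reused positive achieves this value, and no learner can guarantee more. Achieving it requires a correction above the true class probability.

## Appendix A. Theoretical Results

We call $(c_x,z_x)$ the *type* of a text. There are finitely many types, so limits taken type by type are uniform. Write
$$\phi_\eta(R)=\log\Big(1+\frac{(R-N\eta)_+}{1-\eta}\Big).$$
Both $\phi_\eta$ and $F_\eta$ are nondecreasing.

### A.1 Three Lemmas

**Lemma A.1.** Fix $p\in(0,1]$. For fixed $\eta\ne p$, we have $F_\eta(p)/\log N\to\mathbf 1\{p>\eta\}$. If $p<1$ and $\eta=p+t\sqrt{p(1-p)/N}$, the limit is $\Phi(-t)/2$. In particular, it is $1/4$ at $\eta=p$.

*Proof.* Since $B\le N$, the variable $X=\phi_\eta(B)/\log N$ lies in $[0,2]$ for $N\ge2$. For fixed $\eta\neq p$, the law of large numbers gives $X\to\mathbf 1\{p>\eta\}$ in probability, and hence in mean.

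In the second case, $T=(B-N\eta)/\sqrt{Np(1-p)}$ converges in law to $\mathcal N(-t,1)$. We have $X=0$ when $T\le0$. For each $\alpha\in(0,1)$, we have $X\to1/2$ uniformly on $\{\alpha\le T\le1/\alpha\}$. Take expectations and let $\alpha\to0$. ∎

**Lemma A.2.** Every similarity satisfies $\mathcal L(s)\ge\mathbb EF_{\eta_x}(r_s(x,y))$. Every class encoder satisfies $\mathcal L_M(s^\star)=\mathcal L(s^\star)$ and
$$0\le\mathcal L(s^\star)-\mathbb EF_{\eta_x}(\rho_x)\le\zeta .$$

*Proof.* Let
$$R=\sum_ne^{s(x,u_n)-s(x,y)},\qquad B=\#\{n:s(x,u_n)\ge s(x,y)\}.$$
In the implemented loss, $Ne^{-s(x,y)}g=(R-N\eta_x)/(1-\eta_x)$. Hence $\ell\ge\phi_{\eta_x}(R)\ge\phi_{\eta_x}(B)$. Given $(x,y)$, the count $B$ is $\mathrm{Bin}(N,r_s(x,y))$. This proves the first claim.

A class encoder gives every positive the similarity $\gamma^2$, so the two losses agree. Its rank is $\rho_x$, and $R\le B+Ne^{-\gamma^2}$. The floor $e^{-\gamma^2}$ contributes $Ne^{-2\gamma^2}\le\zeta$ inside the logarithm. Thus $e^\ell\le e^{\phi_{\eta_x}(B)}+\zeta$, which implies $\ell\le\phi_{\eta_x}(B)+\zeta$. ∎

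**Lemma A.3.** Assign to each text a set $A_x$ of images, its *list*, using finitely many distinct sets. Fix $\theta\in(0,1)$. There is a constant $C$, independent of $N$ and $\gamma$, such that for $\gamma^2\ge C$ some encoder has
$$s(x,u)=\gamma^2-C+\log(1/\theta)\,\mathbf 1\{u\in A_x\}.$$
Its rank is $\mathcal D(A_x)$ if $y\in A_x$, and $1$ otherwise.

Call $(x,v_1,\dots,v_M)$ *clipped* if
$$\frac{\eta_x}M\,\#\{m:v_m\in A_x\}>\mathcal D(A_x)+\theta .$$
For either version of the loss, in the large-batch limit,
$$\mathbb E[\ell\mid\text{type}]\le\mathbb P(\text{not clipped}\mid\text{type})\,(\log N+O(1))+o(1).$$

*Proof.* Let the lists be $A^1,\dots,A^I$. Set $h_i(u)=\log(1/\theta)\mathbf 1\{u\in A^i\}$ and $C=1+I\log^2\theta$. Map a text with list $A^i$ and an image $u$, respectively, to
$$\big(e_i,\sqrt{C-1},0,\sqrt{\gamma^2-C}\big),\qquad\big(h(u),0,\sqrt{C-\|h(u)\|^2},\sqrt{\gamma^2-C}\big).$$
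Both vectors have norm $\gamma$, and their inner product is as stated. The rank formula follows.

Let $w=1$ on $A_x$ and $w=\theta$ elsewhere. Then
$$\ell=\log\Big(1+\max\Big\{\frac{\sum_nw(u_n)-\frac{N\eta_x}M\sum_mw(v_m)}{(1-\eta_x)\,w(y)},\ \iota\Big\}\Big),\tag{1}$$
where $0<\iota\le Ne^{C-2\gamma^2}$. In the large-batch limit $\iota\le e^C/N$, so $\ell\le\log N+O(1)$ always.

We have $\mathbb E[w(u_n)\mid x]\le\mathcal D(A_x)+\theta$. For a clipped tuple, this mean is smaller than $\frac{\eta_x}M\sum_mw(v_m)$. The gap is bounded away from zero because only finitely many values occur. By Hoeffding's inequality, the numerator in (1) is negative except with probability $e^{-\Omega(N)}$. Clipped tuples therefore contribute $o(1)$. ∎

We use two instances below. In both, $(c,z)\sim\mu$, the text is $(c,z,\omega)$, and the image is $(c,\omega')$. The variables $\omega,\omega'$ are uniform on $[0,1)$ and independent of the type.

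- In the *tied instance*, $\omega'=\omega$.
- In the *independent instance*, $\omega$ and $\omega'$ are independent. This instance is class-conditional.

Divide $[0,1)$ into $J$ equal intervals. The *cell* of a text consists of the images of its class whose coordinate lies in the interval containing $\omega$. It has mass at most $1/J$.

### A.2 Proof for Proposition 1

Suppose $\mathcal L(s)\le\mathcal L(s^\star)+\varepsilon$. Lemma A.2 gives
$$\mathbb E\big[F_{\eta_x}(\kappa\rho_x)\mathbf 1\{\text{miss}\}\big]\le\mathbb EF_{\eta_x}(\rho_x)+\varepsilon+\zeta.\tag{2}$$
The conditional miss probability of each type is therefore feasible for $\Psi(\varepsilon+\zeta)$. This proves the lower bound.

Conversely, let $q$ attain $\Psi(\varepsilon)$, fix $\alpha\in(0,1)$, and use the tied instance. If $\omega<\alpha q(c,z)$, let $A_x$ be a fixed set of mass $\kappa\rho(c)$ containing class $c$. Otherwise let $A_x$ be the cell of $x$.

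The recall is at most $1-\alpha\Psi(\varepsilon)$, and always $y\in A_x$. In (1), let $\gamma\to\infty$, then $\theta\to0$, then $J\to\infty$. The expected loss tends to
$$\alpha\,\mathbb E[qF_{\eta_x}(\kappa\rho_x)]<\mathbb EF_{\eta_x}(\rho_x)+\varepsilon\le\mathcal L(s^\star)+\varepsilon .$$
Suitable fixed $J$ and $\theta$ thus make the encoder admissible for all large $\gamma$. Letting $\alpha\to1$ gives $\limsup_{\gamma}G\le1-\Psi(\varepsilon)$.

Finally, $\Psi$ is concave and hence continuous at $\varepsilon>0$. Since $\zeta\to0$, the two bounds meet. ∎

### A.3 Proof for Theorem 2

Set
$$S=\{\eta_x<\kappa\rho_x\},\qquad\beta=\mathbb P(\eta_x<\rho_x)+\tfrac14\mathbb P(\eta_x=\rho_x),$$
so that $W=\mathbb P(S)-\beta$. In the large-batch limit $\zeta$ is bounded. Lemmas A.1 and A.2 give
$$\mathcal L(s^\star)=\mathcal L_M(s^\star)=(\beta+o(1))\log N.\tag{3}$$

**Lower bound.** On $S$ we have $F_{\eta_x}(\kappa\rho_x)=(1+o(1))\log N$. Inequality (2) yields $\mathbb P(S\cap\text{miss})\le\beta+o(1)$, uniformly over instances and admissible similarities. Hence $G\ge W-o(1)$.

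**Upper bound.** We allow any fixed $M$, so that the construction also serves Theorem 4. For the implemented loss, read $M=1$ and $v_1=y$. Use the independent instance if $\eta>0$. Otherwise use the tied instance and the implemented loss.

Choose $0<\alpha<1/(4M)$ such that $\alpha\rho_x<\eta_x/M$ whenever $\eta_x>0$. Assign lists as follows.

| Type | List $A_x$ | Not clipped with probability at most | Recall at most |
|---|---|---|---|
| $0<\eta_x<\rho_x$ | $\{c\}\times[0,\alpha)$ | $1-\alpha$ | $\alpha$ |
| $\eta_x=\rho_x$ | $\{c\}\times[0,1-\alpha^2)$ if $\omega<\frac34+\alpha$, otherwise empty | $\frac14-\alpha+M\alpha^2$ | $\frac34+\alpha$ |
| $\rho_x<\eta_x<\kappa\rho_x$ | class $c$ | $0$ | $1$ |
| $\eta_x>\kappa\rho_x$ | a superset of class $c$ with mass in $(\kappa\rho_x,\eta_x)$ | $0$ | $0$ |

The third column holds for sufficiently small $\theta$. In the first row, the tuple is clipped whenever $v_1\in A_x$. In the other rows, $\mathcal D(A_x)<\eta_x$, so it is clipped whenever all $v_m\in A_x$. The entry in the second row follows by a union bound, and it is strictly below $1/4$. By Lemmas A.1 and A.3, each of these types satisfies
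$$\mathbb E[\ell\mid\text{type}]\le F_{\eta_x}(\rho_x)+o(1).\tag{4}$$

For types with $\eta_x=0$, let $A_x$ be the cell of $x$ if $\omega<\alpha$, and empty otherwise. Their recall is at most $\alpha$. The floor is inactive when $\eta_x=0$, so Jensen's inequality gives
$$\begin{aligned}\mathbb E[\ell\mid\text{type}]&\le\alpha\log\big(1+N(1/J+\theta)\big)+(1-\alpha)\log(1+N)\\&=\log N+\alpha\log(1/J+\theta)+o(1).\end{aligned}$$
For $B\sim\mathrm{Bin}(N,p)$, the identity $\mathbb E\frac1{1+B}=\frac{1-(1-p)^{N+1}}{(N+1)p}$ gives
$$F_0(p)\ge-\log\mathbb E\frac1{1+B}\ge\log(Np).$$
Choosing $J$ large and $\theta$ small, with $(1/J+\theta)^\alpha<\min_c\rho(c)$, proves (4) for these types too.

Averaging (4) gives $\mathbb E\ell\le\mathcal L(s^\star)+o(1)$, so the encoder is eventually admissible. Its recall is at most $W+\alpha$. Let $\alpha\to0$.

If $\mathbb P(\eta_x\le\rho_x)>0$, its loss is eventually strictly below that of the class encoder. The upper bound then applies to exact minimizers as well.

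**The critical window.** For $\eta_x=\rho_x+t\sqrt{\rho_x(1-\rho_x)/N}$, Lemma A.1 gives (3) with $\beta=\Phi(-t)/2$. Eventually $\eta_x$ stays below $\kappa\rho_x$ by a fixed amount, so the same lower bound gives $1-\beta$.

For the upper bound, use the second row with $3/4$ replaced by $1-\beta$ and with $\alpha<\beta$. The clipping gap in Lemma A.3 remains bounded away from zero because $\eta_x\to\rho_x$. ∎

### A.4 Proof for Theorem 3

Part (a) follows from Theorem 2, since $W(\eta^\star)=V$.

For part (b), draw $z$ from its marginal and, independently, $\omega$ uniformly from $[0,1)$. Both the text and the image carry $(z,\omega)$.

For each $z$, divide $[0,1)$ into left-closed, right-open intervals of lengths $\mu(c\mid z)$, in nondecreasing order of $\rho(c)$. Let $Q_z(\omega)$ be the class whose interval contains $\omega$. Define
$$h_z=\frac{\lceil m\,v(z)\rceil}m,\qquad c^j=Q_z(\omega+jh_z\bmod1),\qquad j\in\mathbb Z/m\mathbb Z .$$
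The index is well defined because $mh_z$ is an integer.

Rotations preserve the uniform distribution, so every labeling $c^j$ gives an instance with the prescribed $\mu$. Let $f_j$ map texts and images to $\gamma e_{c^j}$. This is a class encoder for labeling $j$, and its rank is $\rho(c^j)$. Take $\mathcal F=\{f_j\}_j$.

We claim that $f_j$ has recall at most $V+1/m$ under labeling $j-1$. It succeeds exactly when $\rho(c^j)<\kappa\rho(c^{j-1})$. Put $\tilde\omega=\omega+(j-1)h_z\bmod1$, and suppose that it succeeds while $\tilde\omega+h_z<1$. Choose $t$ with
$$\rho(c^j)<t<\kappa\rho(c^{j-1}).$$
Every class whose interval meets $[\tilde\omega,\tilde\omega+h_z]$ has probability between $\rho(c^{j-1})$ and $\rho(c^j)$. It therefore satisfies $\rho(c)<t<\kappa\rho(c)$. These right-open intervals cover a closed interval of length $h_z$, so their total length exceeds $h_z\ge v(z)$. This contradicts the definition of $v(z)$.

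Success thus requires $\tilde\omega\ge1-h_z$. This event has probability $\mathbb Eh_z\le V+1/m$, which proves the claim.

The learner's input is the same under all $m$ labelings. It returns some $f_j$ with probability at least $1/m$. Choose labeling $j-1$. ∎

### A.5 Proof for Theorem 4

Section A.3 already proves $\limsup G_M\le W$.

**The lower bound $W/M$.** Fix a similarity $s$ and a text $x\in S$, and let $\pi_x$ be the recall conditional on $x$. Choose $\tau\in(\eta_x,\kappa\rho_x)$ depending only on the type.

With probability $(1-\pi_x)^M$, every $v_m$ has rank at least $\kappa\rho_x$. Conditional on any such positives, at least $\tau N$ negatives score as high as the best of them, except with probability $e^{-2N(\kappa\rho_x-\tau)^2}$. When this happens,
$$\sum_ne^{s(x,u_n)}\ge\frac{\tau N}M\sum_me^{s(x,v_m)},\qquad\text{so}\qquad Ng\ge\Big(1-\frac{\eta_x}\tau\Big)\sum_ne^{s(x,u_n)}.$$
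Consequently $\ell\ge\log(1+(1-\eta_x/\tau)B)$, where $B=\#\{n:s(x,u_n)\ge s(x,y)\}$.

Let $b$ be a positive integer. Among any $N+1$ scores, at most $b$ have fewer than $b$ other scores at least as large. If $y$ were drawn from $\mathcal D$, exchangeability would thus give $\mathbb P(B<b)\le b/(N+1)$. Since $\mathcal D_{c_x}\le\mathcal D/\rho_x$, we obtain
$$\mathbb P(B<b\mid x)\le\frac b{\rho_x(N+1)}.$$
Take $b=\lceil N/\log N\rceil$. A union bound and $\ell\ge0$ give, uniformly over instances, $s$, and $x\in S$,
$$\frac{\mathbb E[\ell\mid x]}{\log N}\ge(1-\pi_x)^M-o(1)\ge1-M\pi_x-o(1).$$
If $s$ is admissible, averaging and using (3) yields $\mathbb P(S)-M\,\mathrm{Rec}(s)\le\beta+o(1)$. Hence $\mathrm{Rec}(s)\ge W/M-o(1)$.

**The upper bound $\lambda/M$.** Now $\beta=\mathbb P(\eta_x<\rho_x)$. Define
$$\sigma=\mathbb E\big[(1-e^{-\eta_x/(2\rho_x)})\,\mathbf 1\{\eta_x<\rho_x\}\big]>0.$$
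Let $\chi<1$ be the maximum of $\rho_x/\eta_x$ over types with $\eta_x>\rho_x$, or $0$ if there are none. Set
$$\lambda=\frac2{\sigma(1-\chi)^2}.$$
The claim is trivial for $M<\lambda$. For $M\ge\lambda$, use the independent instance with the following lists and a sufficiently small $\theta$.

- If $\eta_x<\rho_x$, take $A_x=\{c\}\times[0,\eta_x/(2M\rho_x))$, which has mass $\eta_x/(2M)$. The tuple is clipped as soon as one positive lies in $A_x$. This has probability at least $1-e^{-\eta_x/(2\rho_x)}$.
- If $\eta_x>\rho_x$, take $A_x=\{c\}\times[0,\lambda/M)$. The number $\nu$ of positives in $A_x$ has mean $\lambda$ and variance at most $\lambda$. The tuple is clipped whenever $\nu>\chi\lambda$. By Chebyshev's inequality, this fails with probability at most $1/((1-\chi)^2\lambda)=\sigma/2$.

The total probability of not being clipped is at most $\beta-\sigma/2$. Lemma A.3 and (3) give $\mathcal L_M(s)<\mathcal L_M(s^\star)$ for all large $N$. Every list contains at most a fraction $\lambda/M$ of its class, so $\mathrm{Rec}(s)\le\lambda/M$. ∎
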